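\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\title{\bf Smooth Convex--Concave Interpolation from $d+2$ Points and Application of PEP to Saddle-Point Problem with General Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Performance estimation problems (PEP) rest on interpolation conditions, which tell what values and gradients can come from a function of a given class. For convex--concave functions they are known in the nonsmooth case and for bilinear coupling. We treat smooth convex--concave functions on $\R^{d_x}\times\R^{d_y}$ with arbitrary coupling. We give explicit necessary inequalities, each involving at most $d+2$ points, where $d=\max(d_x,d_y)$. For every finite or infinite set of points they are also sufficient, with the same strong convexity and concavity and with the smoothness constant multiplied by $O(d^6)$. The number $d+2$ is optimal, and these inequalities must lose a factor of order at least $d$. We deduce an exact criterion for differentiable interpolation of finite data, and a convex PEP with a two-sided guarantee.
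\end{abstract}

\section{Introduction}

Our subject is the saddle-point problem (SPP)
\begin{equation}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}} f(x,y)
\end{equation}
with a convex--concave objective whose gradient is Lipschitz. A first-order method sees $f$ only through values and gradients at the points it visits. Its worst case is therefore determined by the set of data that such functions can produce.

Performance estimation \cite{DT,THG} turns a description of this set into a program for the worst case. For smooth convex functions, one inequality for each pair of points is necessary and sufficient \cite{THG,AM}. Krivchenko, Gasnikov and Kovalev \cite{KGK} found a pairwise condition for nonsmooth convex--concave functions. They also settled the smooth cases with zero or bilinear coupling, and left the general smooth class open. Stronger pairwise constraints for that class were obtained in \cite{KGK2}, and a general procedure for strengthening necessary constraints appears in \cite{RHT}. As far as we know, no earlier constraints on a bounded number of points were shown to guarantee a smooth convex--concave interpolant, even with a larger constant. For Lipschitz monotone operators, the natural pairwise inequalities are known to be insufficient \cite{RTBG}.

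Here we prove an interpolation theorem for the general smooth class. Let $d=\max(d_x,d_y)$. We add to the condition of \cite{KGK} two families of inequalities on at most $d+2$ points. Arbitrary data have a smooth convex--concave interpolant if and only if these inequalities hold with some constants. Moreover, the inequalities determine the least smoothness constant up to a factor $O(d^6)$, whatever the number of points and the condition number (Theorem~\ref{thm:main}). With $d+1$ points no finite factor is possible, and our inequalities necessarily lose a factor of at least $d/12$ (Theorem~\ref{thm:sharp}). In particular, they are not exact for a prescribed smoothness constant. When that constant is left free, finite data admit an exact test by linear algebra (Theorem~\ref{thm:diff}).

In the language of Whitney extension theory, the result is a finiteness principle with the optimal number of points. Such principles are known for unconstrained smooth functions \cite{Sh,Fe} and for smooth strongly convex functions \cite{Dr}; in those works only function values are prescribed. Conditions that are sufficient up to a constant have recently been used in PEP for inexactly smooth convex functions \cite{ZG}.

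\section{Preliminaries}

The Euclidean norm is $\|\cdot\|$, the $\ell_1$ norm is $\|\cdot\|_1$, and $t_+=\max(t,0)$. We use Helly's theorem and the basic properties of conjugates \cite{Ro}. We also use two facts from \cite{BC}: the subdifferential of a closed proper convex function is maximal monotone, and a maximal monotone operator has a closed graph and a domain with convex closure.

\begin{definition}
A function $f\colon\R^{d_x}\times\R^{d_y}\to\R$ is $(\mu_x,\mu_y)$-SCSC, where $\mu_x,\mu_y\ge0$, if every $f(\cdot,y)$ is $\mu_x$-strongly convex and every $f(x,\cdot)$ is $\mu_y$-strongly concave. The class $\cS_{\mu_x,\mu_y,L_x,L_y,L_{xy}}$ consists of the differentiable $(\mu_x,\mu_y)$-SCSC functions with
\begin{align*}
\|\nabla_xf(x,y)-\nabla_xf(x',y')\|&\le L_x\|x-x'\|+L_{xy}\|y-y'\|,\\
\|\nabla_yf(x,y)-\nabla_yf(x',y')\|&\le L_{xy}\|x-x'\|+L_y\|y-y'\|.
\end{align*}
The class $\cS_{\mu,L}$ consists of the $(\mu,\mu)$-SCSC functions with $L$-Lipschitz gradient.
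\end{definition}

These classes satisfy $\cS_{\mu,L}\subset\cS_{\mu,\mu,L,L,L}\subset\cS_{\mu,2L}$.

\begin{definition}
Let $I$ be a nonempty set, possibly infinite. A differentiable function $f$ interpolates the sequence $A_I=\{(x_i,y_i,g_i^x,g_i^y,f_i)\}_{i\in I}$ if $f(x_i,y_i)=f_i$ and $\nabla f(x_i,y_i)=(g_i^x,g_i^y)$ for all $i$. The sequence is $\mathcal C$-interpolable if some member of the class $\mathcal C$ interpolates it.
\end{definition}

Our interpolant will be built from the proximal average of two convex functions.

\begin{theorem}[Proximal average \cite{Mo,BGLW}]\label{thm:prox}
Fix a symmetric matrix $Q\succ0$. For a closed proper convex function $h$, put $\varphi_h=(h+\frac12\ip{Q\,\cdot}{\cdot})^*$. This function is differentiable, and $v\in\partial h(u)$ if and only if $u=\nabla\varphi_h(Qu+v)$. In that case
\[
h(u)=\ip uv+\tfrac12\ip{Qu}{u}-\varphi_h(Qu+v).
\]
For any closed proper convex $h^1,h^2$ there is a closed proper convex $h$ with $\varphi_h=\frac12(\varphi_{h^1}+\varphi_{h^2})$.
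\end{theorem}

\section{Interpolation conditions}

\subsection{Smooth convex--concave functions}

Given $A_I$ and $\mu_x,\mu_y\ge0$, put $p_i=g_i^x-\mu_xx_i$, $q_i=g_i^y+\mu_yy_i$ and
\[
D_{ij}=f_i-f_j-\ip{g_j^x}{x_i-x_j}-\ip{g_i^y}{y_i-y_j}-\frac{\mu_x}2\|x_i-x_j\|^2-\frac{\mu_y}2\|y_i-y_j\|^2 .
\]

\begin{definition}\label{def:cond}
Let $a,b,c>0$. The $(a,b,c)$-conditions hold on a finite set $J\subset I$ if
\begin{align}
D_{ij}&\ge0\qquad\forall i\in J,\label{c0}\\
\Big\|\sum_{i\in J}\xi_iq_i\Big\|&\le b\,\Big\|\sum_{i\in J}\xi_ix_i\Big\|+\Big(2c\,\|\xi\|_1\sum_{i\in J}|\xi_i|D_{ij}\Big)^{1/2},\label{c1}\\
\Big\|\sum_{i\in J}\xi_ip_i\Big\|&\le b\,\Big\|\sum_{i\in J}\xi_iy_i\Big\|+\Big(2a\,\|\xi\|_1\sum_{i\in J}|\xi_i|D_{ji}\Big)^{1/2}\label{c2}
\end{align}
for every $j\in J$ and every $\xi\in\R^J$ with $\sum_i\xi_i=0$.
\end{definition}

For $\mu_x=\mu_y=0$, inequality \eqref{c0} is the nonsmooth condition of \cite{KGK}. Setting also $a=c=0$ turns \eqref{c1} and \eqref{c2} into the two matrix inequalities that \cite{KGK} obtains for bilinear functions.

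\begin{theorem}\label{thm:main}
Let $a=L_x-\mu_x$, $b=L_{xy}$ and $c=L_y-\mu_y$ be positive. Put
\[
d=\max(d_x,d_y),\qquad r=\min(d,|I|),\qquad K=14000\,r^6 .
\]
\begin{enumerate}
\item If $A_I$ is $\cS_{\mu_x,\mu_y,L_x,L_y,L_{xy}}$-interpolable, then the $(a,b,c)$-conditions hold on every finite $J\subset I$.
\item If the $(a,b,c)$-conditions hold on every $J\subset I$ with $|J|\le d+2$, then for every $\tau>0$ the sequence $A_I$ is $\cS_{\mu_x,\mu_y,L_x',L_y',L_{xy}'}$-interpolable, where
\[
L_x'=\mu_x+K(a+\tau b),\quad L_y'=\mu_y+K(c+b/\tau),\quad L_{xy}'=K\sqrt{(a+\tau b)(c+b/\tau)} .
\]
\end{enumerate}
\end{theorem}

If $b=\sqrt{ac}$, the choice $\tau=\sqrt{a/c}$ multiplies each of $a,b,c$ by $2K$. If $L_x=L_y=L_{xy}=L$, the choice $\tau=1$ gives $L_x',L_y',L_{xy}'\le2KL$. The second case yields the finiteness principle.

\begin{corollary}\label{cor:fin}
Let $0\le\mu<L$. If every subsequence of $A_I$ with at most $d+2$ elements is $\cS_{\mu,L}$-interpolable, then $A_I$ is $\cS_{\mu,4KL}$-interpolable.
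\end{corollary}

\subsection{Proof of Theorem~\ref{thm:main}}

Subtracting $\frac{\mu_x}2\|x\|^2-\frac{\mu_y}2\|y\|^2$ maps $\cS_{\mu_x,\mu_y,L_x,L_y,L_{xy}}$ bijectively onto $\cS_{0,0,a,c,b}$. The transformed data, taken with $\mu_x=\mu_y=0$, have the same $p_i$, $q_i$ and $D_{ij}$. So we assume $\mu_x=\mu_y=0$ in all proofs of this section. Passing from $f$ to $(y,x)\mapsto-f(x,y)$ transposes $D$ and exchanges \eqref{c1} with \eqref{c2}. We refer to this as symmetry.

Partial conjugation relates saddle functions to convex functions \cite[Section 33]{Ro}. On the data it acts by
\[
u_i=(x_i,q_i),\qquad v_i=(p_i,-y_i),\qquad h_i=f_i-\ip{q_i}{y_i},\qquad \tilde h_i=\ip{p_i}{x_i}-f_i .
\]
Expanding gives
\begin{equation}\label{eq:D}
D_{ij}=h_i+\tilde h_j-\ip{u_i}{v_j}.
\end{equation}
We measure smoothness through the continuous even functions
\[
\psi(x,q)=\frac1{2c}\big(\|q\|-b\|x\|\big)_+^2,\qquad \tilde\psi(p,y)=\frac1{2a}\big(\|p\|-b\|y\|\big)_+^2 .
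\]

\begin{definition}
Let $\kappa\ge0$ be an even function. A function $H$ with values in $\R\cup\{+\infty\}$ is $\kappa$-convex if, for all $w,w'$ and $\theta\in(0,1)$,
\begin{equation}\label{eq:kconv}
H(\theta w+(1-\theta)w')+\theta(1-\theta)\kappa(w-w')\le\theta H(w)+(1-\theta)H(w').
\end{equation}
\end{definition}

\begin{lemma}\label{lem:conj}
Let $f\in\cS_{0,0,a,c,b}$ interpolate $A_I$, and put $h(x,q)=\sup_y\{f(x,y)-\ip qy\}$. Then $h$ is $\psi$-convex, $h(u_i)=h_i$, and $h\ge\ip{\cdot}{v_j}-\tilde h_j$ for all $i,j\in I$.
\end{lemma}

\begin{proof}
By concavity, the supremum defining $h(u_i)$ is attained at $y_i$. By convexity,
\[
h(x,q)\ge f(x,y_j)-\ip q{y_j}\ge f_j+\ip{p_j}{x-x_j}-\ip q{y_j},
\]
which is the stated minorant.

For any point $z$ and any direction $\zeta=(\Delta x,\eta)$, changing one block of variables at a time gives
\[
\ip{\nabla f(z+\zeta)-\nabla f(z)}{\zeta}\ge-2b\|\Delta x\|\|\eta\|-c\|\eta\|^2 .
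\]
Hence $t\mapsto f(z+t\zeta)+t^2\big(b\|\Delta x\|\|\eta\|+\frac c2\|\eta\|^2\big)$ is convex. Now let $(x,q)=\theta w+(1-\theta)w'$ and $(\Delta x,\Delta q)=w-w'$. Test the supremum for $h(w)$ at $y+(1-\theta)\eta$, and the one for $h(w')$ at $y-\theta\eta$. We obtain
\[
\theta h(w)+(1-\theta)h(w')\ge f(x,y)-\ip qy+\theta(1-\theta)\Big(-\ip{\Delta q}{\eta}-b\|\Delta x\|\|\eta\|-\frac c2\|\eta\|^2\Big).
\]
Taking the supremum over $y$ and $\eta$ proves \eqref{eq:kconv} with $\kappa=\psi$.
\end{proof}

The converse passes through iterates of \eqref{eq:kconv}, which we record with trees.

\begin{definition}
A tree $T$ is a finite rooted tree in which each internal node $\nu$ has two children $\nu',\nu''$. Each leaf has a label in $I$ and a positive mass. Labels may repeat, and the masses sum to one. Let $\lambda_i$ be the total mass with label $i$, and $m_\nu$ the total mass of the leaves descending from $\nu$. For a family of vectors $\mathbf w=(w_i)$, let $w_\nu$ be its mass-weighted mean over these leaves. Put
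\[
V_T(\kappa,\mathbf w)=\sum_{\nu\text{ internal}}\frac{m_{\nu'}m_{\nu''}}{m_\nu}\,\kappa(w_{\nu'}-w_{\nu''}).
\]
\end{definition}

Suppose that $H$ is finite and $\kappa$-convex on the convex hull of the $w_i$. Applying \eqref{eq:kconv} at each node with weight $m_\nu$ and summing gives
\begin{equation}\label{eq:tele}
V_T(\kappa,\mathbf w)\le\sum_i\lambda_iH(w_i)-H\Big(\sum_i\lambda_iw_i\Big).
\end{equation}

The next lemma builds two convex functions, each controlling one block of the gradient, and averages them. Taking an infimum over trees is the device behind Pisier's renorming theorem \cite{Pi}. The proximal average was applied to extension problems in \cite{BW}, and its tendency to inherit properties from a single term is studied in \cite{BBMW}.

\begin{lemma}\label{lem:glue}
Suppose that for every tree $T$ and every $j\in I$,
\begin{equation}\label{eq:tree}
V_T(\psi,\mathbf u)\le\sum_i\lambda_iD_{ij},\qquad V_T(\tilde\psi,\mathbf v)\le\sum_i\lambda_iD_{ji}.
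\end{equation}
Then, for every $\tau>0$, the sequence $A_I$ is $\cS_{0,0,a',c',b'}$-interpolable with
\[
a'=2(a+\tau b),\qquad c'=2(c+b/\tau),\qquad b'=2b+\tfrac12\sqrt{a'c'} .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: two convex interpolants.} Define
\[
H(u)=\inf\Big\{\sum_i\lambda_ih_i-V_T(\psi,\mathbf u)\ :\ T\text{ is a tree with }\sum_i\lambda_iu_i=u\Big\},
\]
with $\inf\emptyset=+\infty$. By \eqref{eq:D} and \eqref{eq:tree}, $H\ge\ip\cdot{v_j}-\tilde h_j$, and this minorant equals $h_j$ at $u_j$. A tree with one leaf gives $H(u_j)\le h_j$. Joining two trees under a new root, with masses scaled by $\theta$ and $1-\theta$, shows that $H$ is $\psi$-convex. Since $\psi$ is continuous, the lower semicontinuous hull $h^1$ of $H$ has the same three properties. Thus $h^1$ is closed, proper and convex, and
\begin{equation}\label{eq:jets}
h^1(u_j)=h_j,\qquad v_j\in\partial h^1(u_j)\qquad\forall j\in I.
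\end{equation}
The second inequality in \eqref{eq:tree} gives in the same way a closed $\tilde\psi$-convex function with value $\tilde h_j$ and subgradient $u_j$ at $v_j$. Its conjugate $h^2$ also satisfies \eqref{eq:jets}.

Let $v\in\partial h^1(u)$. Bound the first term of \eqref{eq:kconv} from below by the tangent plane at $u$, and let the weight of $u'$ tend to zero. This gives $h^1(u')\ge h^1(u)+\ip v{u'-u}+\psi(u'-u)$. Adding two such inequalities, and arguing likewise for $(h^2)^*$, we get
\begin{equation}\label{eq:mono}
\ip{\Delta u}{\Delta v}\ge2\psi(\Delta u)\ \text{ for }\partial h^1,\qquad
\ip{\Delta u}{\Delta v}\ge2\tilde\psi(\Delta v)\ \text{ for }\partial h^2,
\end{equation}
where $(\Delta u,\Delta v)$ is the difference of any two points of the respective graph.

\emph{Step 2: averaging.} Take $Q(x,q)=(\tau bx,\tau q/b)$, and let $h$ be given by Theorem~\ref{thm:prox}. The functions $\varphi_{h^1}$ and $\varphi_{h^2}$ have the same value and gradient at $Qu_j+v_j$. So $h$ satisfies \eqref{eq:jets} too. By the same theorem, each point $(u,v)$ of the graph of $\partial h$ is the midpoint of two points, one in the graph of $\partial h^1$ and one in that of $\partial h^2$, with the same value of $Qu+v$.

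For the rest of this step, let $u=(x,q)$ and $v=(p,-y)$ denote the \emph{difference} of two points of the graph of $\partial h$. The corresponding differences for $\partial h^1$ and $\partial h^2$ are $(u+\delta,v-Q\delta)$ and $(u-\delta,v+Q\delta)$ for some $\delta=(\delta_x,\delta_q)$. Put
\[
G_1=\ip{u+\delta}{v-Q\delta},\qquad G_2=\ip{u-\delta}{v+Q\delta}.
\]
By \eqref{eq:mono}, both are nonnegative, and
\[
\|q+\delta_q\|\le b\|x+\delta_x\|+\sqrt{cG_1},\qquad
\|p+\tau b\delta_x\|\le\|by-\tau\delta_q\|+\sqrt{aG_2}.
\]
Introduce the vectors
\begin{gather*}
w=\big(\sqrt{G_1/2},\ \sqrt{G_2/2},\ \sqrt{\tau b}\,\|\delta_x\|,\ \sqrt{\tau/b}\,\|\delta_q\|\big),\\
\alpha=\big(0,\sqrt{2a},\sqrt{\tau b},\sqrt{\tau b}\big),\qquad
\beta=\big(\sqrt{2c},0,\sqrt{b/\tau},\sqrt{b/\tau}\big).
\end{gather*}
Then $\|\alpha\|^2=a'$, $\|\beta\|^2=c'$ and $\ip\alpha\beta=2b$. The identity $\frac12(G_1+G_2)=\ip uv-\ip{Q\delta}\delta$ and the triangle inequality give
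\begin{equation}\label{eq:w}
\|w\|^2=\ip px-\ip qy,\qquad\|p\|\le b\|y\|+\ip\alpha w,\qquad\|q\|\le b\|x\|+\ip\beta w .
\end{equation}
Consequently
\[
\|(p,q)\|\le b\|(x,y)\|+\big((a'+c')\,\|(p,q)\|\,\|(x,y)\|\big)^{1/2},
\]
so $\|(p,q)\|$ is at most a constant times $\|(x,y)\|$.

If $y=0$, then \eqref{eq:w} gives $\|w\|^2\le\|x\|\ip\alpha w$. This says that $w$ lies in the ball with center $\frac12\|x\|\alpha$ and radius $\frac12\|x\|\|\alpha\|$. Maximizing $\ip\alpha w$ and $\ip\beta w$ over this ball, and treating $x=0$ in the same way, we find
\begin{equation}\label{eq:lip}
\begin{aligned}
y=0\quad&\Longrightarrow\quad\|p\|\le a'\|x\|,\quad\|q\|\le b'\|x\|,\\
x=0\quad&\Longrightarrow\quad\|q\|\le c'\|y\|,\quad\|p\|\le b'\|y\|.
\end{aligned}
\end{equation}

\emph{Step 3: the saddle function.} Define an operator $F$ by
\[
(p,-q)\in F(x,y)\iff(p,-y)\in\partial h(x,q).
\]
This rearrangement of coordinates preserves the pairing $\ip px-\ip qy$, so $F$ is maximal monotone. By Step 2 it is single-valued and Lipschitz on its domain. Since its graph is closed, the domain is closed, and hence convex. If the domain had a boundary point $z$ with outer normal $e\ne0$, maximality would give $F(z)+e\in F(z)$, contradicting single-valuedness. So $F$ is defined everywhere.

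Put $f(x,y)=\inf_{q'}\{h(x,q')+\ip{q'}y\}$, and let $(p,-q)=F(x,y)$. The subgradient inequality for $h$ reads
\[
h(x',q')+\ip{q'}y\ge h(x,q)+\ip qy+\ip p{x'-x}\qquad\forall x',q'.
\]
Therefore $f(x,y)=h(x,q)+\ip qy$ is finite, and
\[
f(x',y)\ge f(x,y)+\ip p{x'-x},\qquad f(x,y')\le f(x,y)+\ip q{y'-y}.
\]
Thus $f$ is convex--concave, with a partial subgradient $p$ and supergradient $q$ that depend continuously on $(x,y)$. It follows that $f$ is $C^1$ and $\nabla f=(p,q)$. By \eqref{eq:lip}, $f\in\cS_{0,0,a',c',b'}$. By \eqref{eq:jets} for $h$, it interpolates $A_I$.
\end{proof}

The main difficulty is to obtain \eqref{eq:tree}, for trees of any size, from conditions on $d+2$ points. The following lemma does this for one coordinate of the gradient. It is proved in the Appendix.

\begin{lemma}\label{lem:key}
Let $n\ge1$, and let $(z_i,\gamma_i,k_i)$ be a finite family in $\R^n\times\R\times[0,\infty)$. Suppose that for every $s>0$ there is $\chi\in\R^n$ with
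\begin{equation}\label{eq:fit}
\|\chi\|\le1,\qquad|\gamma_i-\ip\chi{z_i}|\le s+k_i/s\quad\forall i.
\end{equation}
Put $w_i=(z_i,\gamma_i)$ and $\kappa(z,\gamma)=(|\gamma|-7n\|z\|)_+^2$. Then every tree labelled by this family satisfies
\[
V_T(\kappa,\mathbf w)\le14000\,n^5\sum_i\lambda_ik_i .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Necessity.} Take $h$ from Lemma~\ref{lem:conj} and put $H=h-\ip\cdot{v_j}+\tilde h_j$. This function is nonnegative and $\psi$-convex, and $H(u_i)=D_{ij}$. This proves \eqref{c0}.

For \eqref{c1}, we may normalize $\|\xi\|_1=2$. The positive and negative parts $\xi^\pm$ are then probability vectors. Put $u^\pm=\sum_i\xi_i^\pm u_i$. By \eqref{eq:kconv} with $\theta=\frac12$ and Jensen's inequality,
\[
\tfrac14\psi(u^+-u^-)\le\tfrac12\big(H(u^+)+H(u^-)\big)\le\tfrac12\sum_i|\xi_i|D_{ij}.
\]
This is \eqref{c1}, and \eqref{c2} follows by symmetry.

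\emph{Sufficiency.} Fix a tree $T$ and an index $j$, and let $i$ range over the labels of $T$. Put $z_i=b(x_i-x_j)$ and $k_i=cD_{ij}\ge0$. The $z_i$ span a space of dimension at most $r$, which we embed isometrically in $\R^r$. Let $E$ be an orthonormal basis of the span of the vectors $q_i-q_j$, so that $|E|\le r$. Fix $e\in E$ and put $\gamma_i=\ip e{q_i-q_j}$.

Let $J'$ be a set of at most $r+1$ labels different from $j$, and let $\xi\in\R^{J'}$ be arbitrary. Adding the entry $\xi_j=-\sum_{J'}\xi_i$ at most doubles $\|\xi\|_1$. Apply \eqref{c1} on $J'\cup\{j\}$, which has at most $d+2$ elements. For every $s>0$ we get
\[
\sum_{J'}\xi_i\gamma_i\le\Big\|\sum_{J'}\xi_iz_i\Big\|+2\Big(\sum_{J'}|\xi_i|\sum_{J'}|\xi_i|k_i\Big)^{1/2}
\le\Big\|\sum_{J'}\xi_iz_i\Big\|+\sum_{J'}|\xi_i|\Big(s+\frac{k_i}s\Big).
\]
The right side is the support function of the compact convex set
\[
\big\{(\ip\chi{z_i}+\varepsilon_i)_{i\in J'}\ :\ \|\chi\|\le1,\ |\varepsilon_i|\le s+k_i/s\big\}.
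\]
So $(\gamma_i)_{i\in J'}$ belongs to this set, and \eqref{eq:fit} is solvable on $J'$. The constraint for $i=j$ is vacuous. By Helly's theorem in $\R^r$, \eqref{eq:fit} is solvable for all labels at once. Hence Lemma~\ref{lem:key} applies with $n=r$.

For every $x$ and every $q$ in the span of $E$, the triangle inequality in $\R^E$ gives
\[
\big(\|q\|-7r^{3/2}b\|x\|\big)_+^2\le\sum_{e\in E}\big(|\ip eq|-7rb\|x\|\big)_+^2 .
\]
Summing the conclusion of Lemma~\ref{lem:key} over $e\in E$ therefore proves the first inequality in \eqref{eq:tree}, with $(a,b,c)$ replaced by
\[
(a_1,b_1,c_1)=\big(\tfrac12Ka,\ 7r^{3/2}b,\ \tfrac12Kc\big).
\]
The second follows by symmetry. Apply Lemma~\ref{lem:glue} with these constants. Since $b_1\le Kb/4$, we get $a'\le K(a+\tau b)$ and $c'\le K(c+b/\tau)$. Since $b^2\le(a+\tau b)(c+b/\tau)$, we also get $b'\le L_{xy}'$.
\end{proof}

\subsection{Differentiable convex--concave functions}

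For finite data we can now say exactly what differentiability adds to the nonsmooth condition.

\begin{theorem}\label{thm:diff}
For finite $I$, the following are equivalent.
\begin{enumerate}
\item[(i)] $A_I$ has a differentiable $(\mu_x,\mu_y)$-SCSC interpolant.
\item[(ii)] $A_I$ has a $(\mu_x,\mu_y)$-SCSC interpolant with Lipschitz gradient.
\item[(iii)] All $D_{ij}$ are nonnegative, and for each $j$ there are affine maps $\Phi_j,\Theta_j$ such that
\[
D_{ij}=0\ \Longrightarrow\ q_i=\Phi_j(x_i),\qquad D_{ji}=0\ \Longrightarrow\ p_i=\Theta_j(y_i).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Assume (i), with interpolant $f$. Then
\[
f_j+\ip{p_j}{x_i-x_j}\le f(x_i,y_j)\le f_i+\ip{q_i}{y_j-y_i},
\]
so $D_{ij}\ge0$. Let $\lambda$ be a probability vector on $\{i:D_{ij}=0\}$, and put $(\bar x,\bar q)=\sum_i\lambda_i(x_i,q_i)$. For every $y$,
\begin{align*}
f(\bar x,y)\le\sum_i\lambda_i\big(f_i+\ip{q_i}{y-y_i}\big)&=f_j+\ip{p_j}{\bar x-x_j}+\ip{\bar q}{y-y_j}\\
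&\le f(\bar x,y_j)+\ip{\bar q}{y-y_j}.
\end{align*}
So $\bar q=\nabla_yf(\bar x,y_j)$ depends only on $\bar x$. The map $\bar x\mapsto\bar q$ is therefore well defined and affine, and we extend it to $\Phi_j$. Symmetry gives $\Theta_j$.

Assume (iii). Let $b>0$ bound the Lipschitz constants of all $\Phi_j$ and $\Theta_j$. Since $I$ is finite, some $c>0$ satisfies $\|q_i-\Phi_j(x_i)\|^2\le2cD_{ij}$ for all $i,j$. The triangle and Cauchy--Schwarz inequalities then give \eqref{c1}. In the same way \eqref{c2} holds for some $a$, and Theorem~\ref{thm:main} gives (ii).
\end{proof}

\subsection{Lower bounds}

Three features of Theorem~\ref{thm:main} cannot be removed: the number $d+2$, a polynomial loss in $d$, and the dependence of $L_{xy}'$ on $a$ and $c$. The first example below is in the spirit of the three-point example of \cite{RTBG}. The third reflects the cyclic conditions of \cite{KGK} for separable functions.

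\begin{theorem}\label{thm:sharp}
Let $\mu_x=\mu_y=0$.
\begin{enumerate}
\item For all $d_x,d_y\ge1$ and $\varepsilon>0$ there is a sequence of $d+2$ elements with no differentiable convex--concave interpolant, although any $d+1$ of its elements are $\cS_{0,0,0,0,\varepsilon}$-interpolable.
\item For $d_x=d$ and $d_y=1$ there is a finite sequence that satisfies the $(6,6,6)$-conditions on all subsets, although every interpolant in $\cS_{0,0,L_x,L_y,L_{xy}}$ has $L_y\ge d/2$.
\item For $d_x=d_y=1$ and every $k\ge2$ there are a finite sequence and a number $\varepsilon_k>0$ such that any $k$ elements are $\cS_{0,0,2,2,0}$-interpolable, although every interpolant in $\cS_{0,0,L_x,L_y,L_{xy}}$ has $L_{xy}\ge\varepsilon_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} By symmetry assume $d=d_x$. Let $x_1,\dots,x_{d+1}$ be the vertices of a simplex and $x_0$ its centroid. Set all $y_i$, $p_i$, $f_i$ and $q_i$ to zero, except for a small $q_0\ne0$. Any $d+1$ of the $x_i$ are affinely independent. The corresponding elements are interpolated by $\ip y{\Phi(x)}$, where $\Phi$ is affine with Lipschitz constant $O(\|q_0\|)$. All $D_{ij}$ vanish and no affine map fits all the $q_i$, so Theorem~\ref{thm:diff} excludes a differentiable interpolant.

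\emph{Part 2.} Put $t_m=4^{m-d-1}$ for $1\le m\le d+1$, and let $e_1,\dots,e_d$ be the standard basis. All $y_i$ are zero, and $\Lambda,\rho\ge1$ will be chosen below. There are $2d$ \emph{flat} elements, with $x=\pm\frac43\rho e_m$ and $p=0$, $q=0$, $f=0$. There is also one \emph{vertex} for each $\sigma\in\{\pm1\}^d$:
\[
x=\rho\sum_{m=1}^d\frac{\sigma_m}{t_m}e_m,\qquad q=\sum_{m=1}^d\frac{\sigma_m}{\sqrt{t_m}},\qquad p=\frac\Lambda\rho\sum_{m=1}^d\sigma_mt_me_m,\qquad f=1 .
\]
If $j$ is flat, then $D_{ij}=f_i$. If $j$ is a vertex and $i\ne j$, then $D_{ij}\ge\frac23\Lambda-1$, whatever $\rho$ is. Choose $\Lambda$ so that this bound exceeds $1$ and every $|q_i-q_j|^2$. Then choose $\rho$ so that every $\|p_i-p_j\|\le1$. Now $\|p_i-p_j\|^2\le D_{ji}$ for all pairs. By the Cauchy--Schwarz inequality, \eqref{c2} holds for all $j$, and \eqref{c1} holds when $j$ is a vertex.

Let $j$ be flat and $s>0$. Put $\chi=\rho^{-1}\sum_{m\le d:\,\sqrt{t_m}<2s}\sqrt{t_m}\,e_m$, so that $\|\chi\|\le1$. The error $|q_i-\ip\chi{x_i}|$ is at most $\frac83s$ at a flat element. At a vertex it is at most $\sum_{m:\,\sqrt{t_m}\ge2s}t_m^{-1/2}\le1/s$. Hence
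\[
\Big|\sum_i\xi_iq_i\Big|\le\Big\|\sum_i\xi_ix_i\Big\|+3s\|\xi\|_1+\frac1s\sum_i|\xi_i|D_{ij}.
\]
Taking the infimum over $s$ gives \eqref{c1} with $c=6$.

Now let $f\in\cS_{0,0,a,c,b}$ be any interpolant, with $a,b,c>0$, and take $h$ from Lemma~\ref{lem:conj}. A flat element supplies the minorant $h\ge0$. Let the signs $\sigma_m$ be independent and uniform, and put
\[
S_m=\sum_{l\le m}\sigma_l\big(\rho e_l/t_l,\ t_l^{-1/2}\big),\qquad S_0=0 .
\]
Then $h(S_d)=1$, and
\[
t_mS_{m-1}+\sigma_m\big(0,\sqrt{t_m}\big)=\tfrac14\,t_{m+1}S_m+\tfrac34\big(-\tfrac43\sigma_m\rho e_m,\ 0\big).
\]
The function $h$ vanishes at $(\pm\frac43\rho e_m,0)$, so its value at the point on the left is at most $\frac14h(t_{m+1}S_m)$. Apply \eqref{eq:kconv} with $\theta=\frac12$ to the two points given by $\sigma_m=\pm1$, and divide by $t_m$:
\[
\frac{\mathbb E\,h(t_mS_{m-1})}{t_m}+\frac1{2c}\le\frac{\mathbb E\,h(t_{m+1}S_m)}{t_{m+1}} .
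\]
Summing over $m=1,\dots,d$ and using $t_{d+1}=1$ gives $d/(2c)\le1$.

\emph{Part 3.} For $1\le l\le k$, let $l^+$ be the cyclic successor of $l$ in $\{1,\dots,k\}$. Take the data of $\frac12(x^2-y^2)$ at the $2k$ points $(l,l)$ and $(l^+,l)$, and add $\varepsilon>0$ to the value at $(1,1)$. These points are the edges of a cycle in the bipartite graph of $x$-values and $y$-values. A proper subset is a union of paths. On it the perturbation can therefore be written as $\alpha(x)+\beta(y)$, with $\alpha,\beta$ taking values in $\{0,\pm\varepsilon\}$. For small $\varepsilon$, these extend to $C^2$ functions with zero derivative at the integers and $|\alpha''|,|\beta''|\le1$. This gives an interpolant of the subset in $\cS_{0,0,2,2,0}$. For an interpolant $f$ of the whole sequence,
\[
\varepsilon=\sum_{l=1}^k\big(f(l,l)-f(l^+,l)-f(l,0)+f(l^+,0)\big)\le k^3L_{xy}.\qedhere
\]
\end{proof}

Adding $\frac\mu2(\|x\|^2-\|y\|^2)$ transfers Part 1 to $\cS_{\mu,L}$ for any $L>\mu$. So every system of necessary constraints on at most $d+1$ points, including that of \cite{KGK2}, accepts data with no differentiable $(\mu,\mu)$-SCSC interpolant.

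\section{Construction of PEP for smooth saddle-point problem}

Fix $0\le\mu<L$ and a method with constant coefficients,
\[
x_{k+1}=x_0-\sum_{l=0}^k\alpha_{kl}\,g_l^x,\qquad y_{k+1}=y_0+\sum_{l=0}^k\beta_{kl}\,g_l^y,\qquad k=0,\dots,N-1,
\]
where $(g_l^x,g_l^y)=\nabla f(x_l,y_l)$. Let $I=\{0,\dots,N,*\}$, where $*$ marks a saddle point. After a translation and a shift of values, all data with index $*$ vanish. Let $G_x$ and $G_y$ be the Gram matrices of $(x_0,g_0^x,\dots,g_N^x)$ and $(y_0,g_0^y,\dots,g_N^y)$, and let $\mathbf f=(f_0,\dots,f_N)$.

Take a performance metric $\mathcal P$ that is linear in $(G_x,G_y,\mathbf f)$. Let $W(L)$ be its supremum over all dimensions, all $f\in\cS_{\mu,\mu,L,L,L}$, and all starting points within distance $R$ of a saddle point. Define
\begin{equation}\label{eq:pep}
\begin{aligned}
\overline W=\sup_{G_x,G_y\succeq0,\ \mathbf f}\ &\mathcal P(G_x,G_y,\mathbf f)\\
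\text{subject to }\ &\|x_0\|^2+\|y_0\|^2\le R^2,\\
&\text{the $(L-\mu,L,L-\mu)$-conditions on }I.
\end{aligned}
\end{equation}
For fixed $j$ and $\xi$, each of \eqref{c1} and \eqref{c2} has the form $\sqrt A\le\sqrt B+\sqrt C$, where $A,B,C\ge0$ are linear in the variables. This is equivalent to the existence of $t$ with
\[
A\le B+C+2t,\qquad\begin{pmatrix}B&t\\t&C\end{pmatrix}\succeq0 .
\]
Thus \eqref{eq:pep} is a convex semi-infinite program. Keeping finitely many $\xi$ gives a semidefinite program whose value bounds $\overline W$ from above.

\begin{theorem}
With $K=14000(N+2)^6$, we have $W(L)\le\overline W\le W(2KL)$.
\end{theorem}

\begin{proof}
By the first part of Theorem~\ref{thm:main}, every run of the method gives a feasible point. Conversely, factor the Gram matrices of a feasible point to obtain a sequence $A_I$. The second part, with $r\le N+2$ and $\tau=1$, gives an interpolant in $\cS_{\mu,\mu,2KL,2KL,2KL}$. Its gradient vanishes at the origin, which is therefore a saddle point. The method, run on this function, reproduces $A_I$.
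\end{proof}

So every feasible point of \eqref{eq:pep} comes from a smooth SCSC function. The factor $2K$ grows with $N$, and the theorem does not by itself give tight rates. The inequalities \eqref{eq:tree} may be added as further cuts, since they are necessary by Lemma~\ref{lem:conj} and \eqref{eq:tele}. If all of them are imposed, Lemma~\ref{lem:glue} replaces $2K$ by $4$.

\section{Conclusion}

Smooth convex--concave interpolation with arbitrary coupling is governed by explicit inequalities on $d+2$ points, and no smaller number of points suffices. Strong convexity and concavity are preserved exactly. The worst-case loss of these inequalities in the smoothness constant lies between $d/12$ and $O(d^6)$, and we have not determined its exact order. We also do not know whether a finiteness principle can control $L_x-\mu_x$ and $L_y-\mu_y$ by multiples of themselves when $L_{xy}$ is much larger than their geometric mean.

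\section{Appendix: Combining linear fits across scales}

Hypothesis \eqref{eq:fit} gives a separate linear fit at each scale $s$, and the number of relevant scales is unbounded even in fixed dimension. We first choose the fits so that their total change is bounded independently of that number. We then assemble them into a single $\kappa$-convex function.

\subsection{A determinant potential}

The sets $U,U',Z,W\subset\R^n$ below are nonempty, compact, convex and symmetric about the origin. Write $|v|_Z=\max_{z\in Z}\ip zv$. The quantities $\Gamma_k$ in the next definition are, up to normalization, the Grothendieck numbers of Banach space theory. Part (b) of the lemma adapts Auerbach's maximal determinant argument.

\begin{definition}
Put $\Gamma_0=1$ and, for $k\ge1$,
\[
\Gamma_k(U,Z)=\max\big\{|\det(\ip{z_\alpha}{u_\beta})_{\alpha,\beta\le k}|\ :\ z_\alpha\in Z,\ u_\beta\in U\big\},
\]
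so that $\Gamma_k=0$ for $k>n$. Define
\[
G_{U,Z}(\varepsilon)=\max_{k\ge0}\varepsilon^{-k}\Gamma_k(U,Z),\qquad P(U,Z)=\int_0^\infty\ln G_{U,Z}(\varepsilon)\,d\varepsilon .
\]
\end{definition}

\begin{lemma}\label{lem:pot}
The potential $P$ is finite, nonnegative and nondecreasing in $U$, and $P(U,\{0\})=0$. Moreover:
\begin{enumerate}
\item[(a)] If $|\ip wu|\le\omega$ for all $w\in W$ and $u\in U$, then $P(U,Z+W)\le P(U,Z)+n^3\omega$.
\item[(b)] If $U'\subset U$ and $v\in U$, then some $u\in3nU'$ satisfies $|v-u|_Z\le3\big(P(U,Z)-P(U',Z)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
As a function of $-\ln\varepsilon$, the quantity $\ln G_{U,Z}$ is convex and piecewise linear with slopes in $\{0,\dots,n\}$. It vanishes for large $\varepsilon$. So there are $\sigma_1\ge\dots\ge\sigma_n\ge0$ with
\[
G_{U,Z}(\varepsilon)=\prod_{k=1}^n\max(1,\sigma_k/\varepsilon),\qquad P(U,Z)=\sum_{k=1}^n\sigma_k .
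\]
This proves finiteness, and the other initial claims follow from the definition. Letting $\varepsilon\downarrow\sigma_k$ in $\Gamma_k\le\varepsilon^kG_{U,Z}(\varepsilon)$ gives $\Gamma_k(U,Z)\le\sigma_1\cdots\sigma_k$.

(a) Expand the determinant of a sum of two $k\times k$ matrices into products of complementary minors. There are $\binom kl^2$ terms that use an $l\times l$ minor coming from $W$, and each such minor is at most $l!\,\omega^l$ in absolute value. For $k\le n$ we have $\binom kl^2l!\le n^{2l}$, and so
\[
\Gamma_k(U,Z+W)\le\sum_{l=0}^k(n^2\omega)^l\sigma_1\cdots\sigma_{k-l}\le\prod_{\alpha=1}^k(\sigma_\alpha+n^2\omega).
\]
Hence $G_{U,Z+W}(\varepsilon)\le\prod_{\alpha=1}^n\max\big(1,(\sigma_\alpha+n^2\omega)/\varepsilon\big)$. Integrating the logarithm proves (a).

(b) Let $\rho=\min_{u\in3nU'}|v-u|_Z$. Suppose that $G_{U,Z}(\varepsilon)\le3G_{U',Z}(\varepsilon)$ for some $\varepsilon$. We claim that $\rho\le3\varepsilon$. Choose $k$ attaining $G_{U',Z}(\varepsilon)$, and choose $z_\alpha\in Z$ and $u_\beta\in U'$ attaining $\Gamma:=\Gamma_k(U',Z)>0$. Then
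\[
\Gamma_k(U,Z)\le3\Gamma,\qquad\Gamma_{k+1}(U,Z)\le3\varepsilon\Gamma .
\]
Let $u=\sum_\beta t_\beta u_\beta$ solve $\ip{z_\alpha}{v-u}=0$ for all $\alpha\le k$, with $u=0$ if $k=0$. By Cramer's rule $|t_\beta|\le3$, so $u\in3nU'$.

For $z\in Z$, consider the determinant with rows $z_1,\dots,z_k,z$ and columns $u_1,\dots,u_k,v$. Replacing $v$ by $v-u$ does not change it, so its absolute value is $\Gamma\,|\ip z{v-u}|$. This is at most $\Gamma_{k+1}(U,Z)$. Thus $|v-u|_Z\le3\varepsilon$, as claimed.

It follows that $\ln G_{U,Z}-\ln G_{U',Z}\ge\ln3\ge1$ on $(0,\rho/3)$. The difference is nonnegative elsewhere, and integration proves (b).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

Fix the tree, and put $\bar k=\sum_i\lambda_ik_i$ and $R=7n$. Take any $s_0>0$, put $s_m=R^ms_0$, and choose $M\ge1$ with $s_M^2>\max_ik_i$.

\emph{Step 1: choice of the fits.} We construct $\phi_0,\dots,\phi_M\in\R^n$ such that
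\begin{gather}
\|\phi_m\|\le R,\qquad|\gamma_i-\ip{\phi_m}{z_i}|\le R(s_m+k_i/s_m)\quad\forall i,\label{eq:fit2}\\
\sum_{m=1}^Ms_{m-1}\sum_{i:\,k_i\ge s_m^2}\lambda_i\,|\ip{\phi_m-\phi_{m-1}}{z_i}|\le12n^3\bar k .\label{eq:change}
\end{gather}
Define
\[
U_m=\{u:\ \|u\|\le s_m,\ |\ip u{z_i}|\le s_m^2+k_i\ \ \forall i\},\qquad Z_m=\sum_{i:\,k_i\ge s_m^2}\lambda_i[-z_i,z_i].
\]
Then $U_{m-1}\subset U_m$, $Z_M=\{0\}$, and $|v|_{Z_m}=\sum_{i:\,k_i\ge s_m^2}\lambda_i|\ip v{z_i}|$. Put
\[
\delta_m=P(U_m,Z_m)-P(U_{m-1},Z_m)\ge0 .
\]
The set $Z_{m-1}$ is obtained from $Z_m$ by adding the segments with $s_{m-1}^2\le k_i<s_m^2$. For these indices, $|\ip u{z_i}|\le2k_i$ on $U_{m-1}$. Lemma~\ref{lem:pot}(a) gives
\[
P(U_{m-1},Z_{m-1})\le P(U_m,Z_m)-\delta_m+2n^3\sum_{i:\,s_{m-1}^2\le k_i<s_m^2}\lambda_ik_i .
\]
Summing over $m$, and using $P(U_0,Z_0)\ge0=P(U_M,Z_M)$, we obtain
\begin{equation}\label{eq:budget}
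\sum_{m=1}^M\delta_m\le2n^3\bar k .
\end{equation}

Let $\chi_m$ satisfy \eqref{eq:fit} at $s=s_m$. We choose the $\phi_m$ by downward induction from $\phi_M=\chi_M$, maintaining
\[
\phi_m\in\chi_m+\frac{R-1}{s_m}\,U_m .
\]
This inclusion implies \eqref{eq:fit2}. Given $\phi_m$, put $v=\frac12s_{m-1}(\phi_m-\chi_{m-1})$. Then $\|v\|\le\frac{R+1}{2R}s_m\le s_m$, and
\[
|\ip v{z_i}|\le\frac{s_m}{2R}\Big(Rs_m+\frac{Rk_i}{s_m}+\frac{s_m}R+\frac{Rk_i}{s_m}\Big)\le s_m^2+k_i .
\]
So $v\in U_m$. By Lemma~\ref{lem:pot}(b), some $u\in3nU_{m-1}$ has $|v-u|_{Z_m}\le3\delta_m$. Put $\phi_{m-1}=\chi_{m-1}+2u/s_{m-1}$. The inclusion is maintained because $6n\le R-1$. Also $s_{m-1}(\phi_m-\phi_{m-1})=2(v-u)$. So the left side of \eqref{eq:change} is at most $6\sum_m\delta_m$, and \eqref{eq:budget} proves \eqref{eq:change}.

\emph{Step 2: a $\kappa$-convex function.} Let $e_m(z,\gamma)=\gamma-\ip{\phi_m}z$. Let $H_m$ be the Huber function
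\[
H_m(t)=\begin{cases}t^2,&|t|\le R^2s_m,\\2R^2s_m|t|-R^4s_m^2,&|t|>R^2s_m.\end{cases}
\]
It is convex, and $0\le H_m(t)\le\min(t^2,2R^2s_m|t|)$. On $\R^{n+1}$ define
\[
\Psi=H_0(e_0)+\sum_{m=1}^M\Psi_m,\qquad\Psi_m=\big(H_m(e_m)+7Rs_m|e_{m-1}|-6R^2s_m^2\big)_+ .
\]
Every summand is convex and nonnegative.

Let $\mathcal C$ be the convex hull of the $w_i$. By \eqref{eq:fit2}, $|e_M|\le2Rs_M<R^2s_M$ on $\mathcal C$. So for each $w\in\mathcal C$ there is a least $m$ with $|e_m(w)|<R^2s_m$, and $H_m(e_m)=e_m^2$ near $w$. If $m\ge1$, then $|e_{m-1}(w)|\ge R^2s_{m-1}=Rs_m$. The expression inside $\Psi_m$ is then at least $R^2s_m^2$ at $w$, and is positive near $w$. Whether $m=0$ or $m\ge1$, the function $\Psi-e_m^2$ is thus convex near $w$.

Take $w,w'\in\mathcal C$ and put $\Delta=w-w'$. Since $\|\phi_m\|\le7n$, we have $e_m(\Delta)^2\ge\kappa(\Delta)$ for every $m$. Hence $t\mapsto\Psi(w'+t\Delta)-\kappa(\Delta)t^2$ is locally convex on $[0,1]$, and therefore convex. This means that $\Psi$ is $\kappa$-convex on $\mathcal C$. By \eqref{eq:tele} and $\Psi\ge0$,
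\begin{equation}\label{eq:VPsi}
V_T(\kappa,\mathbf w)\le\sum_i\lambda_i\Psi(w_i).
\end{equation}

\emph{Step 3: the values at the data.} Fix $i$ and evaluate all functions at $w_i$. If $k_i<s_{m-1}^2$, then \eqref{eq:fit2} gives $|e_m|\le2Rs_m$ and $|e_{m-1}|\le2s_m$. The expression inside $\Psi_m$ is then at most $(4R^2+14R-6R^2)s_m^2\le0$, because $R\ge7$. So $\Psi_m=0$. In particular, $k_i<s_0^2$ implies $\Psi(w_i)\le4R^2s_0^2$.

Otherwise, let $l\le M-1$ be the largest index with $s_l^2\le k_i$. Then $\Psi_m=0$ for $m\ge l+2$. Since $H_{l+1}(e_{l+1})\le4R^2s_{l+1}^2$, we have $\Psi_{l+1}\le7R^2s_l|e_l|$. The remaining terms satisfy
\[
H_0(e_0)\le2R^2s_0|e_0|,\qquad\Psi_m\le2R^2s_m|e_m|+7R^2s_{m-1}|e_{m-1}|\quad(1\le m\le l).
\]
Hence $\Psi(w_i)\le9R^2S_i$, where $S_i=\sum_{m=0}^ls_m|e_m|$.

By \eqref{eq:fit2}, $s_l|e_l|\le2Rk_i$. Also $s_{m-1}|e_{m-1}|\le R^{-1}s_m|e_m|+s_{m-1}|e_m-e_{m-1}|$. Summing the latter over $1\le m\le l$ gives
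\[
\Big(1-\frac1R\Big)S_i\le2Rk_i+\sum_{m\ge1:\ s_m^2\le k_i}s_{m-1}|\ip{\phi_m-\phi_{m-1}}{z_i}| .
\]
Average with the weights $\lambda_i$, and use \eqref{eq:change}, \eqref{eq:VPsi} and $R=7n\ge7$:
\[
V_T(\kappa,\mathbf w)\le4R^2s_0^2+\tfrac{21}2R^2(2R+12n^3)\,\bar k\le4R^2s_0^2+13377\,n^5\,\bar k .
\]
The left side does not depend on $s_0$. Letting $s_0\to0$ proves Lemma~\ref{lem:key}. \qed

\end{document}
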